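\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[toc,page]{appendix}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Proj}[1]{{\mathrm{Proj}_{#1}}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\zbar}{\overline{z}}
\newcommand{\xibar}{\overline{\xi}}
\newcommand{\spt}[1]{\mathrm{spt}(#1)}

\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prbm}{Problem}
\newtheorem*{Prbm*}{Problem}
\newtheorem{Ex}{Example}

\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{Quadratic optimal transportation problem with a free target and piecewise analyticity of t-SNE}
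\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}\label{sec: intro}

\subsection{Introduction}
Dimension reduction algorithms such as t-SNE \cite{vdMH} place high dimensional data in $\R^m$, usually with $m=2$, by minimizing a sum over pairs of data points. Jeong \cite{Jeong} observed that the resulting projection $T$ solves a quadratic optimal transportation problem (QOT), and proposed QOT as a way to understand the structure of $T$. The algorithms prescribe the distribution $\mu$ of the data but not the distribution of the output. They therefore lead to the following problem.
\begin{Prbm*}[0-1]
\begin{equation*}
\inf_{T} \iint c(x,T(x),\xbar,T(\xbar))\, d\mu(x) d\mu(\xbar).
\end{equation*}
\end{Prbm*}
Its Kantorovich relaxation is posed on the set $\Pi(\mu)$ of probability measures with first marginal $\mu$.
\begin{Prbm*}[0-2]
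\begin{equation*}
\inf_{\pi\in\Pi(\mu)} \iint c\, d\pi d\pi .
\end{equation*}
\end{Prbm*}
It is the relaxed problem that appears for large samples. When the perplexity is proportional to the sample size, optimal planar t-SNE embeddings converge along subsequences to a measure $\pi\in\Pi(\mu)$ \cite{AF,GA}. This measure is known to have compact support. That leaves open whether it is given by a map, and what such a map looks like: it could be nowhere continuous, or it could cut the data into infinitely many fragments. The route suggested in \cite{Jeong} goes through a non-local Monge--Amp\`ere equation, which is derived there formally.

We answer these questions by a different method.

\begin{Thm*}[Regularity, rough statement]
Let $\mu$ be compactly supported and at least $d$-dimensional. In each of the following cases, every minimizer $\pi$ is induced by a map which is real analytic on each of finitely many subanalytic pieces.
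\begin{enumerate}
\item[(1)] The functional is that of t-SNE in $\R^m$, with any ratio of perplexity to sample size, and $d\geq 2m$.
\item[(2)] The target is compact and subanalytic, the cost is an analytic function $p(x,\xbar)\ell(y,\ybar)+g(y,\ybar)$, where $p$ is Gaussian, $\ell$ is of negative type and $g$ is arbitrary, and $d>m$.
\end{enumerate}
\end{Thm*}

The precise statements are Theorems \ref{thm: tsne} and \ref{thm: affinity}. No regularity of $\mu$ is assumed. For instance, let $\mu$ have a compactly supported and merely integrable density on $\R^n$, $n\geq4$. Then every optimal planar t-SNE embedding of $\mu$ is a map, and this map is real analytic outside a closed set of finite $(n-1)$-dimensional measure. The exceptional set cannot be removed (Proposition \ref{prop: tear}).

Case (1) does not cover planar t-SNE for data of dimension two or three. There we prove that $\pi$ lies on finitely many piecewise analytic graphs. For densities on $\R^3$ and small perplexity we reduce their number to one in the bulk of the data. We do not know whether one graph always suffices in these two dimensions.

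The proofs use the positive semi-definite structure studied in \cite{Jeong}, although our costs are not positive semi-definite. We show that for an arbitrary analytic cost, every solution is concentrated on a subanalytic set \emph{on which the cost is positive semi-definite} (Theorem \ref{thm: structure}). Regularity then follows once we show that the cost cannot be positive semi-definite on two different graphs over a set of large dimension.

Section \ref{sec: problem} states the problems and compares our results with earlier work. Section \ref{sec: prop} contains the optimality conditions and the reduction of t-SNE to a quadratic problem. The structure theorem is proved in Section \ref{sec: psd}, and the regularity theorems in Section \ref{sec: reg}. The appendices list the facts on subanalytic sets that we use and prove Proposition \ref{prop: tear}.

\subsection{Notations}
Analytic means real analytic, and subanalytic means globally subanalytic; the properties (S1)--(S6) of such sets are in Appendix \ref{sec: suban}. The sets $X\subset\R^n$ and $Y\subset\R^m$ are non-empty, compact and subanalytic, and $Z=X\times Y$. Points of $Z$ are written $z=(x,y)$ and $\zbar=(\xbar,\ybar)$; a bar on a point never means complex conjugation. For $G\subset Z$ we put $G_x=\{y \mid (x,y)\in G\}$. Balls $B_r(\cdot)$ are closed. $\Haus^s$ is the Hausdorff measure and $\KL(\cdot|\cdot)$ is the relative entropy. A map into a Hilbert space is analytic if it is locally the sum of an absolutely convergent power series.

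\section{Quadratic transportation problem with a free target}\label{sec: problem}

\subsection{The two problems}
A cost $c:Z\times Z\to\R$ is called \emph{analytic} if it extends analytically to a neighborhood of $Z\times Z$. We always take $c(z,\zbar)=c(\zbar,z)$, since symmetrization does not change the total cost.

\begin{Prbm}\label{prbm: free}
Given a probability measure $\mu$ on $X$, minimize $\iint c\,d\pi d\pi$ over the set $\Pi(\mu)$ of probability measures on $Z$ with $\Proj{X}_\sharp\pi=\mu$.
\end{Prbm}

Solutions exist by weak compactness. Next we recall the population form of t-SNE from \cite{AF}. Fix $\kappa\in(0,1)$, the ratio of the perplexity to the sample size. Let $\mu$ be a compactly supported probability measure on $\R^n$ whose atoms, if any, have mass less than $\kappa$. For $x\in\R^n$ and $b\geq0$ put
\begin{equation*}
N(x,b)=\int e^{-b|x-\xbar|^2}d\mu(\xbar),\qquad
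\mu_{x,b}=\frac{e^{-b|x-\cdot|^2}}{N(x,b)}\,\mu,\qquad
h(x,b)=\KL(\mu_{x,b}|\mu).
\end{equation*}
The inverse squared bandwidth $\beta(x)$ is determined by the perplexity equation
\begin{equation}\label{eqn: perplexity}
h(x,\beta(x))=\log(1/\kappa),
\end{equation}
which has a unique root for $x\in\spt{\mu}$ by Lemma \ref{lem: bandwidth}. With $a(x)=1/N(x,\beta(x))$, the input affinity is
\begin{equation}\label{eqn: p}
p(x,\xbar)=\frac12\left(a(x)e^{-\beta(x)|x-\xbar|^2}+a(\xbar)e^{-\beta(\xbar)|x-\xbar|^2}\right).
\end{equation}
The output affinity of a probability measure $\pi$ on $\R^n\times\R^m$ is
\begin{equation*}
q_\pi(y,\ybar)=\frac{\lambda_\pi}{1+|y-\ybar|^2},\qquad \frac{1}{\lambda_\pi}=\iint\frac{d\pi d\pi}{1+|y-\ybar|^2}.
\end{equation*}

\begin{Prbm}[t-SNE]\label{prbm: tsne}
Among the probability measures $\pi$ on $\R^n\times\R^m$ with first marginal $\mu$, minimize
\begin{equation*}
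\I(\pi)=\iint p\log\frac{p}{q_\pi}\,d\pi d\pi .
\end{equation*}
\end{Prbm}

The following result of Gu and Auffinger \cite[Theorem 1]{GA}, which builds on \cite{AF}, connects Problem \ref{prbm: tsne} to the algorithm. The proofs of our regularity theorems do not use it.

\begin{Prop}[\cite{GA}]\label{prop: GA}
Let $m=2<n$, and let $\mu$ have a density which is continuous on $\spt{\mu}$. Then Problem \ref{prbm: tsne} has a solution. Moreover, let $x_1,x_2,\dots$ be independent samples from $\mu$, and let $y^k_1,\dots,y^k_k$ minimize, up to $o(1)$, the t-SNE loss of $x_1,\dots,x_k$ with perplexity $\kappa k$. Almost surely, after translating the outputs, the measures $\frac1k\sum_i\delta_{(x_i,y_i^k)}$ are tight and all their limit points solve Problem \ref{prbm: tsne}.
\end{Prop}

The hypothesis and the conclusion of our theorems are expressed by the next two definitions.

\begin{Def}\label{def: dimension}
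The measure $\mu$ is \emph{at least $d$-dimensional} if $\mu[M]=0$ for every analytic submanifold $M\subset\R^n$ with $\dim M<d$.
\end{Def}

This holds whenever $\mu\ll\Haus^s$ for some $s>d-1$. In particular it holds for any density on a $d$-dimensional $C^1$ submanifold. By (S2), such a measure vanishes on subanalytic sets of dimension less than $d$.

\begin{Def}\label{def: piecewise}
A map $T:\R^n\to\R^m$ is \emph{piecewise analytic} if it is bounded and its graph is subanalytic.
\end{Def}

By (S2), $\R^n$ is then a disjoint union of finitely many connected analytic submanifolds on each of which $T$ is analytic.

\subsection{Comparison with earlier results}

\subsubsection{Transportation problems with two marginals}
A solution of Problem \ref{prbm: free} solves the QOT of \cite{Jeong} between $\mu$ and its own second marginal. The usual approach to such a solution is to apply the classical theory to the linearized cost
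\begin{equation}\label{eqn: c_pi}
c_\pi(z)=\int c(z,\zbar)\,d\pi(\zbar).
\end{equation}
This works for the polynomial Gromov--Wasserstein costs, where $c_\pi$ is known up to finitely many parameters \cite{DLV}. The classical regularity theorems, including the partial one, assume twist and non-degeneracy conditions and equal dimensions \cite{MTW,DF}; see \cite{Pass} for obstructions in unequal dimensions. For t-SNE, $c_\pi$ is an integral against an unknown measure, and we see no way to verify such conditions.

Quadratic problems can also have solutions which are not maps, such as the diamond transport of \cite{WZ}. In fact analyticity of the cost gives no regularity by itself.

\begin{Ex}\label{ex: anything}
Let $\pi_0\in\Pi(\mu)$ be arbitrary, let $k(z,\zbar)=e^{-|z-\zbar|^2}$, and put
\begin{equation*}
c(z,\zbar)=k(z,\zbar)-k_{\pi_0}(z)-k_{\pi_0}(\zbar)+\iint k\,d\pi_0d\pi_0,
\end{equation*}
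with $k_{\pi_0}$ as in \eqref{eqn: c_pi}. This cost is analytic, and the total cost of $\pi$ equals $\iint k\,d(\pi-\pi_0)d(\pi-\pi_0)$. Since the Fourier transform of the Gaussian is positive, $\pi_0$ is the only solution of Problem \ref{prbm: free}.
\end{Ex}

The cost in Example \ref{ex: anything} is positive semi-definite. Corollary \ref{cor: criterion} will show that a local form of this property is the only obstruction to regularity.

\subsubsection{Dimension reduction problems}
The closest earlier work is that of Murray and Pickarski \cite{MP1}. They study Problem (0-2) and show that its solutions are concentrated on the minimizers of $c_\pi(x,\cdot)$. For costs $c(x,\xbar,|y-\ybar|^2)$ such that $t\mapsto c(x,x,t)$ has its unique minimum at $t=0$, they prove that solutions are maps. They also obtain smoothness for certain convex inner product costs, and a parametric description of the map for a quartic cost.

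They note that t-SNE lies outside their framework. Indeed, after the reduction in Lemma \ref{lem: reduction}, the function in their hypothesis is $a(x)\log(1+t)+\lambda_\pi/(1+t)$. It is minimal at $t=0$ only if $a(x)\geq\lambda_\pi$, that is, only if attraction dominates repulsion. Our theorems make no such comparison. They use the drop in dimension instead.

\subsubsection{Other results on t-SNE}
Minimizers for finite samples are studied in \cite{JW}. Continuum limits with perplexity much smaller than the sample size are studied in \cite{MP2,CHMP}. Haridas and Murray \cite{HM} ask whether limits of the gradient flow are maps. We treat neither that regime nor the flow. Liu, Ma and Zhong \cite{LMZ} explain discontinuities of t-SNE by competing wells of a leave-one-out loss, which is the finite sample version of $c_\pi(x,\cdot)$. Proposition \ref{prop: tear} uses this mechanism.

\section{Elementary properties}\label{sec: prop}

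\subsection{Analytic costs and optimality conditions}
A squared cost in the sense of \cite{Jeong} is an inner product $\langle S(z),S(\zbar)\rangle$ in a Hilbert space. An analytic cost has the same form, with a possibly indefinite bilinear form in place of the inner product.

\begin{Lem}\label{lem: hilbert}
Let $c$ be an analytic cost. There are a separable real Hilbert space $H$, a bounded symmetric bilinear form $Q$ on $H$, and an analytic map $S$ from a neighborhood of $Z$ to $H$ such that
\begin{equation*}
c(z,\zbar)=Q(S(z),S(\zbar)).
\end{equation*}
\end{Lem}
\begin{proof}
Let $\Omega$ be the open $\epsilon$-neighborhood of $Z$ in $\mathbb{C}^{n+m}$, and let $\Omega_\R=\Omega\cap\R^{n+m}$. For small $\epsilon$, $c$ extends to a bounded symmetric holomorphic function on $\Omega\times\Omega$. Let $H_0$ be the real Hilbert space of square integrable holomorphic functions on $\Omega$ which are real on $\Omega_\R$. Evaluation at $z\in\Omega_\R$ is represented by a vector $S(z)\in H_0$. By the Cauchy estimates, for each $z\in\Omega_\R$ the functionals $f\mapsto\partial^\alpha f(z)/\alpha!$ have norm at most $C^{1+|\alpha|}$. Hence $S$ is analytic.

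The set $\Omega$ is invariant under complex conjugation. Therefore every bounded holomorphic function $f$ on $\Omega$ can be written as $f_1+if_2$ with $f_1,f_2\in H_0$ and $\|f_j\|\leq C\sup|f|$. Take a finite sum $u=\sum_i s_iS(z_i)$ and put $c_u(\zeta)=\sum_i s_ic(\zeta,z_i)$. Decomposing $c(\zeta,\cdot)$ in this way gives $|c_u(\zeta)|\leq C\|u\|$ for all $\zeta\in\Omega$. Thus $c_u\in H_0$ and $\|c_u\|\leq C\|u\|$. For $v=\sum_jt_jS(\zbar_j)$ it follows that
\begin{equation*}
\Big|\sum_{i,j}s_it_j\,c(\zbar_j,z_i)\Big|=|\langle c_u,v\rangle|\leq C\|u\|\|v\|.
\end{equation*}
So the double sum defines a bounded bilinear form on the span of $S(\Omega_\R)$. We let $H$ be the closure of this span and $Q$ the continuous extension of the form.
\end{proof}

Following \cite{Jeong}, for a finite signed measure $\rho$ on $Z$ and $f\in H$ we write
\begin{equation*}
S_\rho=\int S\,d\rho\in H,\qquad S^f(z)=\langle S(z),f\rangle .
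\end{equation*}
Then $\iint c\,d\rho d\rho=Q(S_\rho,S_\rho)$. The functions $S^f$ and $c_\pi=Q(S(\cdot),S_\pi)$ are analytic near $Z$.

The next lemma contains the first and second order optimality conditions. The first one is the marginal problem of \cite{MP1}.

\begin{Lem}\label{lem: optimality}
Let $c$ be analytic, let $\pi$ solve Problem \ref{prbm: free}, and put
\begin{equation}\label{eqn: Gamma}
\Gamma=\Big\{(x,y)\in Z \;\Big|\; c_\pi(x,y)=\min_{\ybar\in Y}c_\pi(x,\ybar)\Big\}.
\end{equation}
Then $\Gamma$ is compact and subanalytic, and $\pi[\Gamma]=1$. If $\pi'\in\Pi(\mu)$ and $\pi'[\Gamma]=1$, then $\iint c\,d(\pi'-\pi)d(\pi'-\pi)\geq0$.
\end{Lem}
\begin{proof}
The set $\Gamma$ is compact by continuity and subanalytic by (S1). For $\pi'\in\Pi(\mu)$ and $t\in(0,1)$, comparison of $\pi$ with $\pi+t(\pi'-\pi)$ gives
\begin{equation}\label{eqn: variation}
2\int c_\pi\,d(\pi'-\pi)+t\iint c\,d(\pi'-\pi)d(\pi'-\pi)\geq0 .
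\end{equation}
Letting $t\to0$, we get $\int c_\pi d\pi\leq\int c_\pi d\pi'$. By (S3), $\Gamma$ contains the graph of a Borel map on $X$. Taking for $\pi'$ the plan induced by this map, we find $\pi[\Gamma]=1$. If also $\pi'[\Gamma]=1$, the first term of \eqref{eqn: variation} vanishes.
\end{proof}

\subsection{t-SNE as a quadratic problem}
We will need the affinity $p$ also at points outside the support of $\mu$. Let $O$ be the set of all $x\in\R^n$ for which \eqref{eqn: perplexity} has a root. For regular densities, the first part of the next lemma is essentially in \cite{AF}.

\begin{Lem}\label{lem: bandwidth}\hfill
\begin{enumerate}
\item[(1)] The set $O$ is open and contains $\spt{\mu}$, and $O=\R^n$ if $\mu$ has a density. On $O$ the root $\beta$ is unique and positive, and $\beta$ and $a$ are analytic.
\item[(2)] We have $a\geq1$, and $\{x\in O\mid a(x)\leq\lambda\}$ is compact for every $\lambda<\infty$.
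\item[(3)] If $x,\xbar\in O$ are distinct, then $p(x,x)+p(\xbar,\xbar)>2p(x,\xbar)$.
\end{enumerate}
\end{Lem}
\begin{proof}
(1): The function $N$ is analytic and positive, and
\begin{equation}\label{eqn: h}
h=b\,\partial_b\log N-\log N,\qquad h(x,0)=0,\qquad \partial_bh=b\,\mathrm{Var}_{\mu_{x,b}}(|x-\cdot|^2).
\end{equation}
For fixed $x$, the variance is either zero for all $b$ or positive for all $b$. Hence a root is unique, positive and non-degenerate. The implicit function theorem shows that $O$ is open and that $\beta$ and $a$ are analytic.

As $b\to\infty$, every limit point of $\mu_{x,b}$ is concentrated on the set of points of $\spt{\mu}$ nearest to $x$. If $x\in\spt{\mu}$, the limit is $\delta_x$, and lower semi-continuity of the relative entropy gives $\lim_{b\to\infty}h(x,b)\geq-\log\mu[\{x\}]>\log(1/\kappa)$. If $\mu$ has a density, the limit points are singular with respect to $\mu$ for every $x$, so $h(x,b)\to\infty$. In both cases $x\in O$.

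(2): The definition of $a$ gives
\begin{equation}\label{eqn: a lower}
\log a(x)\geq\beta(x)\,\mathrm{dist}(x,\spt{\mu})^2\geq0 .
\end{equation}
Suppose $\spt{\mu}\subset B_R(0)$ and $|x|\geq R$. The oscillation of $|x-\cdot|^2$ on $\spt{\mu}$ is at most $4R|x|$, so $h(x,b)\leq4R|x|b$. Hence $\beta(x)\geq\log(1/\kappa)/(4R|x|)$, and \eqref{eqn: a lower} shows that $\{a\leq\lambda\}$ is bounded.

Now let $x_j\in O$, $a(x_j)\leq\lambda$ and $x_j\to x$. Since $a$ is continuous on $O$, it suffices to show $x\in O$. This is known if $x\in\spt{\mu}$. Otherwise $\beta(x_j)$ is bounded by \eqref{eqn: a lower}, and any limit point of it is a root at $x$.

(3): The difference of the two sides is
\begin{equation*}
a(x)\big(1-e^{-\beta(x)|x-\xbar|^2}\big)+a(\xbar)\big(1-e^{-\beta(\xbar)|x-\xbar|^2}\big)>0. \qedhere
\end{equation*}
\end{proof}

Let $\ell_0(y,\ybar)=\log(1+|y-\ybar|^2)$. It satisfies
\begin{equation}\label{eqn: triangle}
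\ell_0(y,\ybar)\leq\log2+\ell_0(y,w)+\ell_0(w,\ybar).
\end{equation}
Since $\iint p\,d\mu d\mu=1$, we have
\begin{equation}\label{eqn: I}
\I(\pi)=\iint p\log p\,d\mu d\mu+\iint p\,\ell_0\,d\pi d\pi+\log\iint e^{-\ell_0}d\pi d\pi .
\end{equation}
The last term is not quadratic in $\pi$. Because the logarithm is concave, we may replace it by its tangent line.

\begin{Lem}\label{lem: reduction}
Let $\pi$ solve Problem \ref{prbm: tsne} and let $\lambda=\lambda_\pi$. Then $\pi$ has compact support. If $X\subset O$ and $\spt{\pi}\subset X\times Y$, then $\pi$ solves Problem \ref{prbm: free} for the analytic cost
\begin{equation}\label{eqn: tsne cost}
c(z,\zbar)=p(x,\xbar)\log(1+|y-\ybar|^2)+\frac{\lambda}{1+|y-\ybar|^2}.
\end{equation}
\end{Lem}
\begin{proof}
We apply $\log t\leq\lambda t-1-\log\lambda$ in \eqref{eqn: I}. For every competitor $\pi'$ in Problem \ref{prbm: tsne}, this gives
\begin{equation*}
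\I(\pi')\leq\iint c\,d\pi'd\pi'+\iint p\log p\,d\mu d\mu-1-\log\lambda ,
\end{equation*}
with equality for $\pi'=\pi$. Therefore $\iint c\,d\pi d\pi\leq\iint c\,d\pi'd\pi'$.

It remains to bound the support, which is done in \cite{AF,GA} for regular densities. On $\spt{\mu}^2$ the function $p$ lies between two positive constants. Constant maps have finite cost, so $\iint\ell_0\,d\pi d\pi<\infty$, and \eqref{eqn: triangle} gives $\int\ell_0(0,y)\,d\pi<\infty$. Hence $c_\pi(x,0)$ is bounded on $\spt{\mu}$. By Fatou's lemma, $c_\pi(x,y)\to\infty$ as $|y|\to\infty$, uniformly in $x\in\spt{\mu}$. Choose $R$ such that $c_\pi(x,y)>c_\pi(x,0)$ for $x\in\spt{\mu}$ and $|y|>R$. Let $\pi'$ be obtained from $\pi$ by moving each point $(x,y)$ with $|y|>R$ to $(x,0)$. All integrals in \eqref{eqn: variation} are finite, and letting $t\to0$ there forces $\pi[\{|y|>R\}]=0$.
\end{proof}

\section{Positive semi-definite structure of the solutions}\label{sec: psd}
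In this section $c$ is any analytic cost and $\mu$ is any probability measure on $X$. Lemma \ref{lem: optimality} already places a solution $\pi$ on the subanalytic set $\Gamma$. This is not yet regularity. The fibers $\Gamma_x$ may contain several points or whole manifolds, and $\pi$ may choose among them in an arbitrary measurable way. Moreover, the second order condition is one-sided, since mass can be removed only where there is some.

We deal with both points by minimizing a second analytic function on each $\Gamma_x$. It is chosen so that on the remaining set, every variation is a limit of admissible ones. The following definition is a local, one-marginal version of the positive semi-definiteness in \cite{Jeong}.

\begin{Def}\label{def: psd}
The cost $c$ is \emph{positive semi-definite on} $G\subset Z$ if $\iint c\,d\rho d\rho\geq0$ for every finitely supported signed measure $\rho$ on $G$ with $\Proj{X}_\sharp\rho=0$.
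\end{Def}

\begin{Thm}\label{thm: structure}
Let $c$ be analytic, let $H,Q,S$ be as in Lemma \ref{lem: hilbert}, and let $\pi$ solve Problem \ref{prbm: free}. There are a subanalytic set $G\subset\Gamma$ and a closed linear subspace $L\subset H$ such that
\begin{enumerate}
\item[(1)] $\pi[G]=1$,
\item[(2)] $Q(u,u)\geq0$ for all $u\in L$,
\item[(3)] $S(x,y)-S(x,\ybar)\in L$ for all $x\in X$ and $y,\ybar\in G_x$.
\end{enumerate}
In particular, $c$ is positive semi-definite on $G$.
\end{Thm}
\begin{proof}
Let $K\subset H$ be the closure of the convex cone
\begin{equation*}
\{t(S_{\pi'}-S_\pi)\mid t\geq0,\ \pi'\in\Pi(\mu),\ \pi'[\Gamma]=1\}.
\end{equation*}
By Lemma \ref{lem: optimality} and the continuity of $Q$, we have $Q(u,u)\geq0$ on $K$. Put
\begin{equation*}
K^*=\{f\in H\mid\langle f,u\rangle\geq0\textrm{ for all }u\in K\},\qquad L=(K^*)^\perp .
\end{equation*}
If $u\notin K$, the Hahn--Banach theorem gives $f\in K^*$ with $\langle f,u\rangle<0$. Hence $L\subset K$, which proves (2).

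For $f\in H$, the function $\phi_f(x)=\min_{y\in\Gamma_x}S^f(x,y)$ and the set
\begin{equation*}
\Gamma^f=\{(x,y)\in\Gamma\mid S^f(x,y)=\phi_f(x)\}
\end{equation*}
are subanalytic by (S1). All fibers of $\Gamma^f$ over $X$ are non-empty, so (S3) provides $\pi'\in\Pi(\mu)$ concentrated on $\Gamma^f$. If $f\in K^*$, then
\begin{equation*}
\int S^fd\pi\leq\int S^fd\pi'=\int\phi_f\,d\mu .
\end{equation*}
Since $S^f\geq\phi_f$ on $\Gamma$, we conclude that
\begin{equation}\label{eqn: dual cone}
\pi[\Gamma^f]=1\quad\textrm{for every }f\in K^*.
\end{equation}

Let $\{f_j\}_{j=1}^\infty$ be dense in $\{f\in K^*\mid\|f\|\leq1\}$, and fix from now on
\begin{equation*}
f=\sum_{j=1}^\infty2^{-j}f_j\in K^*.
\end{equation*}
By \eqref{eqn: dual cone} and disintegration, for $\mu$-a.e.\ $x$ there is a point $y_x\in\bigcap_j\Gamma^{f_j}_x$. For such an $x$ and any $y\in\Gamma^f_x$,
\begin{equation*}
0\geq S^f(x,y)-S^f(x,y_x)=\sum_{j=1}^\infty2^{-j}\big(S^{f_j}(x,y)-\phi_{f_j}(x)\big).
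\end{equation*}
Every term of the series is non-negative, so every term is zero. Consequently, for $y,\ybar\in\Gamma^f_x$ the vector $S(x,y)-S(x,\ybar)$ is orthogonal to all $f_j$, and thus it lies in $L$. We have shown that
\begin{equation*}
X_0=\Big\{x\in X\;\Big|\;\big\|\Proj{L^\perp}\big(S(x,y)-S(x,\ybar)\big)\big\|^2=0\textrm{ for all }y,\ybar\in\Gamma^f_x\Big\}
\end{equation*}
has full $\mu$-measure. The squared norm is an analytic function of $(x,y,\ybar)$ near $X\times Y\times Y$, so $X_0$ is subanalytic by (S1). The set $G=\Gamma^f\cap(X_0\times Y)$ then satisfies (1) and (3).

Finally, a measure $\rho$ as in Definition \ref{def: psd} is a finite linear combination of measures $\delta_{(x,y)}-\delta_{(x,\ybar)}$ with $y,\ybar\in G_x$. Hence $S_\rho\in L$ and $\iint c\,d\rho d\rho=Q(S_\rho,S_\rho)\geq0$.
\end{proof}

\begin{Rmk}
Several ingredients of this proof are classical. Secondary variational problems are used in the $L^1$ theory of optimal transportation \cite{AP} to select one good solution. Here the secondary cost $S^f$ is built from the given solution, and this is why the conclusion holds for all solutions. The series defining $f$ is the standard construction of a strictly supporting functional of a cone \cite{Klee}. The use of subanalytic sets in minimization problems with parameters goes back at least to \cite{Tamm}. For interaction energies without a marginal constraint, it is known that the kernel is conditionally positive definite on the support of a minimizer, and that analyticity restricts the support; see \cite{BGMPV} and the references there.
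\end{Rmk}

Theorem \ref{thm: structure} turns regularity into a question about the cost alone.

\begin{Cor}\label{cor: criterion}
Let $c$ be analytic and let $A\subset X$ be subanalytic. Suppose that whenever $M\subset A$ is a non-empty $d$-dimensional analytic submanifold and $T_1,T_2:M\to Y$ are analytic maps which differ at every point, $c$ is not positive semi-definite on the union of their graphs. If $\mu$ is at least $d$-dimensional and $\pi$ solves Problem \ref{prbm: free}, then there is a piecewise analytic map $T$ such that $y=T(x)$ for $\pi$-a.e.\ $(x,y)\in A\times Y$.
\end{Cor}
\begin{proof}
Let $G$ be given by Theorem \ref{thm: structure}, and let $A'$ be the subanalytic set of $x\in A$ for which $G_x$ has at least two points. By (S3) there are subanalytic maps $T_1,T_2$ on $A'$ such that $T_1(x)$ and $T_2(x)$ are distinct points of $G_x$. If $\dim A'\geq d$, then by (S2) both maps are analytic on some $d$-dimensional analytic submanifold of $A'$. This contradicts the hypothesis. Hence $\dim A'<d$ and $\mu[A']=0$. We let $T(x)$ be the point of $G_x$ when $G_x$ is a singleton, and $T(x)=0$ otherwise.
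\end{proof}

\section{Regularity for the dimension reduction costs}\label{sec: reg}

\subsection{The t-SNE cost}
We first describe the idea. Suppose that two data points are both split between the same two outputs. Exchanging mass between them leaves the repulsion unchanged and lowers the attraction to second order. So a pair of outputs determines the data point which is split between them, and such data points form a set of dimension at most $2m$. To gain one more dimension, we continue the family of splittings analytically, possibly far outside the support of $\mu$. The continuation stays in the subspace $L$, and this confines it to a compact set. We can then use the following lemma, a simple case of the classical fact that a real analytic curve has no end points.

\begin{Lem}\label{lem: curve}
Let $F$ be an analytic function on an open subset of $\R^n\times\R$ whose zero set $A$ is compact. If $(x,r)\mapsto r$ is injective on $A$, then $A$ is finite.
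\end{Lem}
\begin{proof}
We can cover $A$ by finitely many closed cubes in the domain of $F$, so $A$ is subanalytic. By injectivity and compactness, $A=\{(\xi(r),r)\mid r\in J\}$, where $J\subset\R$ is compact and subanalytic and $\xi$ is continuous and subanalytic. If $J$ is infinite, it has a connected component $[r_1,r_2]$ with $r_1<r_2$. By (S6) there is a least integer $j\geq1$ such that
\begin{equation*}
\xi(r_1+t^j)=\gamma(t)\quad\textrm{for small }t>0
\end{equation*}
with $\gamma$ analytic near $0$. Since $\gamma(0)=\xi(r_1)$, the function $F(\gamma(t),r_1+t^j)$ is analytic near $0$. It vanishes for small $t>0$, and hence $(\gamma(t),r_1+t^j)\in A$ for small $t<0$ as well.

If $j$ is odd, then $J$ contains a neighborhood of $r_1$, which is impossible. If $j$ is even, then injectivity gives $\gamma(-t)=\gamma(t)$. So $\gamma$ is an analytic function of $t^2$, and $j$ can be replaced by $j/2$. This contradicts the choice of $j$.
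\end{proof}

\begin{Thm}\label{thm: tsne}
Let $\kappa\in(0,1)$ and let $\pi$ be any solution of Problem \ref{prbm: tsne}.
\begin{enumerate}
\item[(1)] If $\mu$ is at least $2m$-dimensional, then $\pi=(\id\times T)_\sharp\mu$ for a piecewise analytic map $T$.
\item[(2)] If $\mu$ is at least $(2m-2)$-dimensional, then $\pi$ is concentrated on the graphs of finitely many piecewise analytic maps.
\end{enumerate}
\end{Thm}
\begin{proof}
Let $\lambda=\lambda_\pi$ and $r_0=e^{\lambda/2}$. By Lemma \ref{lem: reduction} there is $R$ such that $|y|\leq R$ on $\spt{\pi}$. We take $Y=B_{R+r_0+1}(0)$. By Lemma \ref{lem: bandwidth}, we can take for $X$ a finite union of closed cubes in $O$ whose interior $X^\circ$ contains $\spt{\mu}$ and $\{a\leq\lambda\}$. Then $\pi$ solves Problem \ref{prbm: free} with the cost \eqref{eqn: tsne cost}. Let $G$ and $L$ be given by Theorem \ref{thm: structure}. We may replace $G$ by $G\cap(X\times B_R(0))$. We claim that the subanalytic set
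\begin{equation*}
W=\{(x,y,\ybar)\mid y,\ybar\in G_x,\ y\neq\ybar\}
\end{equation*}
satisfies
\begin{equation}\label{eqn: dim W}
\dim W\leq2m-1 .
\end{equation}

Fix $y\in B_R(0)$ and a unit vector $\theta\in\R^m$. For $x\in X^\circ$ and $|r|<r_0+1$ put
\begin{equation*}
u(x,r)=\frac{S(x,y+r\theta)-S(x,y)}{r}.
\end{equation*}
The numerator is analytic and vanishes at $r=0$, so $u$ extends analytically across $r=0$. Let $A$ be the set of $(x,r)$ with $u(x,r)\in L$. It is the zero set of the analytic function $\|\Proj{L^\perp}u\|^2$. From \eqref{eqn: tsne cost} we compute
\begin{equation}\label{eqn: dipole}
Q(u(x,r),u(\xbar,r))=\frac{2\lambda}{1+r^2}-2\,p(x,\xbar)\,\tau(r),\qquad\tau(r)=\frac{\log(1+r^2)}{r^2}.
\end{equation}
By continuity this also holds at $r=0$, with $\tau(0)=1$.

Let $(x,r)\in A$. Since $Q$ is non-negative on $L$ and $p(x,x)=a(x)$, \eqref{eqn: dipole} gives
\begin{equation*}
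a(x)\,(1+r^2)\,\tau(r)\leq\lambda .
\end{equation*}
We have $a(x)\geq1$ and $(1+r^2)\tau(r)\geq\max\{1,\log(1+r^2)\}$. Hence $a(x)\leq\lambda$ and $|r|\leq r_0$. So $A$ lies in a compact subset of the domain of $u$, and $A$ is compact.

Next let $(x,r)\in A$ and $(\xbar,r)\in A$. Then $v=u(x,r)-u(\xbar,r)\in L$, and \eqref{eqn: dipole} gives
\begin{equation*}
0\leq Q(v,v)=-2\tau(r)\big(p(x,x)+p(\xbar,\xbar)-2p(x,\xbar)\big).
\end{equation*}
Lemma \ref{lem: bandwidth} (3) forces $x=\xbar$. By Lemma \ref{lem: curve}, $A$ is finite.

If $r>0$ and $(x,y,y+r\theta)\in W$, then $S(x,y+r\theta)-S(x,y)\in L$. The computation \eqref{eqn: dipole} is valid for this vector, and as above it shows $a(x)\leq\lambda$ and $r\leq r_0$. Hence $(x,r)\in A$. Since $y$ and $\theta$ were arbitrary, the subanalytic map
\begin{equation*}
W\to B_R(0)\times\mathbb{S}^{m-1},\qquad(x,y,\ybar)\mapsto\Big(y,\frac{\ybar-y}{|\ybar-y|}\Big)
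\end{equation*}
has finite fibers. Now (S4) gives \eqref{eqn: dim W}.

(1): The set of $x$ for which $G_x$ has at least two points is the projection of $W$. Its dimension is at most $2m-1$, so it is $\mu$-null. We let $T(x)$ be the point of $G_x$ when $G_x$ is a singleton, and $T(x)=0$ otherwise.

(2): If $G_x$ is infinite, then $\dim G_x\geq1$, and the fiber of $W$ over $x$ has dimension at least $2$. By (S4) and \eqref{eqn: dim W}, the set of such $x$ is empty or has dimension at most $2m-3$, so it is $\mu$-null. Again by (S4), the finite fibers of $G$ have bounded cardinality. We let $T_i(x)$ be the $i$-th point of $G_x$ in the lexicographic order when $G_x$ is finite and has at least $i$ points, and $T_i(x)=0$ otherwise.
\end{proof}

\begin{Cor}\label{cor: area}
Let $M\subset\R^n$ be a ball or a compact analytic submanifold, of dimension $d\geq2m$, and let $\mu\ll\Haus^d\lfloor_M$. Every solution of Problem \ref{prbm: tsne} is induced by a map $T$ with the following property. There is a closed subanalytic set $E\subset M$ with $\Haus^{d-1}[E]<\infty$ such that $M\setminus E$ has finitely many connected components and $T$ is analytic on $M\setminus E$.
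\end{Cor}
\begin{proof}
Apply (S2) to the restriction to $M$ of the map in Theorem \ref{thm: tsne} (1). The pieces of dimension $d$ are open in $M$. Let $E$ be the closure of the union of the other pieces. By (S5), $\dim E\leq d-1$ and $\Haus^{d-1}[E]<\infty$. The set $M\setminus E$ is subanalytic, so it has finitely many components.
\end{proof}

\begin{Rmk}
Let $\nu$ be the second marginal of a solution of Problem \ref{prbm: tsne}. The affinity $q=q_\pi$ is the same for all couplings $\pi$ of $\mu$ and $\nu$. So every Kantorovich solution of the QOT between $\mu$ and $\nu$ with cost $p\log\frac pq$, the problem which motivates \cite{Jeong}, solves Problem \ref{prbm: tsne}. Under the hypothesis of Theorem \ref{thm: tsne} (1), all of them are piecewise analytic Monge solutions.
\end{Rmk}

\begin{Rmk}
In the setting of Proposition \ref{prop: GA} with $n\geq4$, almost surely every subsequence has a further subsequence along which
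\begin{equation*}
\frac1k\sum_{i=1}^k\min\{1,|y_i^k-T(x_i)|\}\to0
\end{equation*}
for a piecewise analytic map $T$. Indeed, by Corollary \ref{cor: area}, the bounded function $\min\{1,|y-T(x)|\}$ is continuous and zero at almost every point for the limit measure.
\end{Rmk}

\subsection{Positive definite affinities}
The proof of Theorem \ref{thm: tsne} exchanges mass between two data points. If the affinity has more positivity, we can use exchanges of higher order, and these exist as soon as the dimension of the data exceeds $m$. We consider costs
\begin{equation}\label{eqn: general cost}
c(z,\zbar)=p(x,\xbar)\,\ell(y,\ybar)+g(y,\ybar),
\end{equation}
where $p$ is now any symmetric function analytic near $X\times X$, and $\ell$ and $g$ are symmetric and analytic near $Y\times Y$.

\begin{Def}
The function $\ell$ is \emph{of negative type} if $\ell(y,y)=0<\ell(y,\ybar)$ for distinct $y,\ybar\in Y$, and $\sum_{i,j}s_is_j\ell(y_i,y_j)\leq0$ whenever $y_i\in Y$ and $\sum_is_i=0$. We denote by $X_+$ the set of $x\in X$ at which the matrix
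\begin{equation}\label{eqn: jet matrix}
\Big(\partial_x^\alpha\partial_{\xbar}^\gamma\,p(x,\xbar)\big|_{\xbar=x}\Big)_{1\leq|\alpha|,|\gamma|\leq m+1}
\end{equation}
is positive definite.
\end{Def}

The functions $|y-\ybar|^2$ and $\ell_0=\int_0^\infty(1-e^{-t|y-\ybar|^2})e^{-t}\frac{dt}{t}$ are of negative type. If
\begin{equation}\label{eqn: gaussian}
p(x,\xbar)=w(x)w(\xbar)e^{-b|x-\xbar|^2}
\end{equation}
with $b>0$ and $w$ positive and analytic, then $X_+=X$. Indeed, the quadratic form of \eqref{eqn: jet matrix} at a vector $(s_\alpha)\neq0$ is the integral of $|\sum_\alpha s_\alpha\partial_x^\alpha(w(x)e^{i\xi\cdot x})|^2$ against a Gaussian in $\xi$, and the integrand is a non-zero polynomial in $\xi$.

\begin{Thm}\label{thm: affinity}
Let $c$ be given by \eqref{eqn: general cost} with $\ell$ of negative type, let $\mu$ be at least $(m+1)$-dimensional, and let $\pi$ be any solution of Problem \ref{prbm: free}. There is a piecewise analytic map $T$ such that $y=T(x)$ for $\pi$-a.e.\ $(x,y)\in X_+\times Y$. In particular, $\pi=(\id\times T)_\sharp\mu$ if $p$ has the form \eqref{eqn: gaussian}.
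\end{Thm}
\begin{proof}
The set $X_+$ is subanalytic, and we verify the hypothesis of Corollary \ref{cor: criterion} for $A=X_+$ and $d=m+1$. Let $M\subset X_+$ be an $(m+1)$-dimensional analytic submanifold, and let $T_1,T_2:M\to Y$ be analytic and different at every point. Suppose that $c$ is positive semi-definite on the union of the two graphs. Define kernels on $M\times M$ by
\begin{align*}
D(x,\xbar)&=-\sum_{i,j=1}^2(-1)^{i+j}\ell(T_i(x),T_j(\xbar)),\\
D'(x,\xbar)&=\sum_{i,j=1}^2(-1)^{i+j}g(T_i(x),T_j(\xbar)).
\end{align*}
Our assumption says that $D'-pD$ is a positive semi-definite kernel. Since $\ell$ is of negative type, $D$ is also positive semi-definite, and $D(x,x)=2\ell(T_1(x),T_2(x))>0$.

Fix $x_0\in M$ and local coordinates on $M$ centered at $x_0$. Let $\mathcal{J}$ be the space of functionals $\Lambda\varphi=\sum_{|\alpha|\leq m+1}s_\alpha\partial^\alpha\varphi(x_0)$ on smooth functions on $M$. For a smooth kernel $k$, we write $\Lambda^{\otimes2}k$ for the result of applying $\Lambda$ in both variables. Approximating derivatives by difference quotients shows that $\Lambda^{\otimes2}k\geq0$ if $k$ is positive semi-definite.

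The polynomials of degree at most $m+1$ on $\R^m$ form a space of dimension $\binom{2m+1}{m}$. The requirements
\begin{equation}\label{eqn: cycle}
\Lambda(\psi\circ T_1)=\Lambda(\psi\circ T_2)=0
\end{equation}
for all these polynomials $\psi$ amount to at most $2\binom{2m+1}{m}-1$ linear conditions, because the two conditions for $\psi=1$ coincide. On the other hand,
\begin{equation*}
\dim\mathcal{J}=\binom{2m+2}{m+1}=2\binom{2m+1}{m}.
\end{equation*}
So some $\Lambda\neq0$ satisfies them. By Taylor's theorem, \eqref{eqn: cycle} then holds for every smooth $\psi$. It follows that $\Lambda^{\otimes2}D=\Lambda^{\otimes2}D'=0$, and therefore
\begin{equation}\label{eqn: negative}
\Lambda^{\otimes2}(pD)\leq0 .
\end{equation}

The Taylor coefficients of $D$ at $(x_0,x_0)$ of order at most $m+1$ in each variable form a positive semi-definite matrix. Factoring this matrix, we obtain finitely many polynomials $v_l$ in the local coordinates such that $\sum_lv_l(x)v_l(\xbar)$ has the same coefficients. Put $\Lambda_l\varphi=\Lambda(v_l\varphi)$. Then
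\begin{equation*}
\Lambda^{\otimes2}(pD)=\sum_l\Lambda_l^{\otimes2}p,\qquad\sum_l(\Lambda_l1)^2=\Lambda^{\otimes2}D=0 .
\end{equation*}
By the second identity, each $\Lambda_l$ acts on functions on $\R^n$ as a combination of derivatives at $x_0$ of orders $1,\dots,m+1$. Since $\sum_lv_l(x_0)^2=D(x_0,x_0)>0$, some $v_l$ does not vanish at $x_0$. For this $l$ the combination is non-zero, because $\Lambda\neq0$ and every smooth function on $M$ extends locally to $\R^n$. As $x_0\in X_+$, we obtain $\sum_l\Lambda_l^{\otimes2}p>0$. This contradicts \eqref{eqn: negative}.
\end{proof}

The proof of Lemma \ref{lem: reduction} works for every positive analytic affinity of total mass one. Theorem \ref{thm: affinity} therefore gives piecewise analyticity in every dimension $d>m$ for t-SNE with a symmetric Gaussian affinity of fixed bandwidth. The adaptive affinity \eqref{eqn: p} need not be positive definite, but for small $\kappa$ it is locally close to a Gaussian.

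\begin{Cor}\label{cor: small}
Let $n>m$, and let $\mu$ have a bounded density $\omega$ which is continuous and positive near a compact set $A\subset\R^n$. There is $\kappa_0>0$ such that for $\kappa<\kappa_0$, every solution of Problem \ref{prbm: tsne} is given over $A$ by a piecewise analytic map.
\end{Cor}
\begin{proof}
By Lemma \ref{lem: reduction} and Theorem \ref{thm: affinity}, it suffices to show that $A\subset X_+$ for small $\kappa$. Let $C_n=\int_{\R^n}e^{-|\xi|^2}d\xi$. For $x_0\in A$ define $\epsilon$ by $\kappa=C_ne^{n/2}\omega(x_0)\epsilon^n$. All limits below are taken as $\kappa\to0$. They hold with all derivatives, locally uniformly in $\xi,\xibar\in\R^n$ and $b>0$, and uniformly in $x_0\in A$. Dominated convergence gives
\begin{equation*}
\frac{N(x_0+\epsilon\xi,\epsilon^{-2}b)}{\omega(x_0)\epsilon^n}=\int e^{-b|\xi-\xibar|^2}\frac{\omega(x_0+\epsilon\xibar)}{\omega(x_0)}\,d\xibar\to C_nb^{-n/2}.
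\end{equation*}
By \eqref{eqn: h}, $h(x_0+\epsilon\xi,\epsilon^{-2}b)+\log\kappa\to\frac n2\log b$. The limit has a non-degenerate zero at $b=1$, so the implicit function theorem gives $\epsilon^2\beta(x_0+\epsilon\xi)\to1$. Hence
\begin{equation*}
C_n\,\omega(x_0)\,\epsilon^n\,p(x_0+\epsilon\xi,x_0+\epsilon\xibar)\to e^{-|\xi-\xibar|^2}.
\end{equation*}
The matrix \eqref{eqn: jet matrix} of the limit is positive definite. This condition is open and invariant under rescaling.
\end{proof}

\subsection{Discontinuities and equal dimensions}
We finish with two examples which limit possible improvements. First, piecewise analyticity cannot be improved to continuity, even for smooth densities with convex support.

\begin{Prop}\label{prop: tear}
Let $m=2$, $n\geq4$ and $\kappa<\frac12$. There is a probability measure $\mu$ with a $C^\infty$ density, positive in the interior of a ball and zero outside, such that the second marginal of every solution of Problem \ref{prbm: tsne} has disconnected support.
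\end{Prop}

The proof is in Appendix \ref{sec: proof tear}. Solutions for this $\mu$ exist by Proposition \ref{prop: GA}, and none of them is induced by a continuous map on the ball. The set $E$ in Corollary \ref{cor: area} must disconnect the ball, so its dimension is exactly $n-1$.

Second, the dimension $m+1$ in Theorem \ref{thm: affinity} cannot be replaced by $m$ in general.

\begin{Ex}\label{ex: equal}
Let $X=Y=[-1,1]$ and let $\mu$ be uniform. Put
\begin{align*}
s(y)&=2y^2-1,&\Psi(x)&=\big(x,\,x^2-\tfrac13\big)\in\R^2,\\
\psi(y)&=6y^2-\tfrac12s(y)^2,&\Phi(y)&=\big(y,\,y\Psi(s(y))\big)\in\R^3 .
\end{align*}
In \eqref{eqn: general cost} we take $\ell=(y-\ybar)^2$ and
\begin{equation*}
p=3-x-\xbar+\tfrac1{200}\Psi(x)\cdot\Psi(\xbar),\qquad g=27\,\Phi(y)\cdot\Phi(\ybar)-\tfrac12\big(\psi(y)+\psi(\ybar)\big).
\end{equation*}
Then $p>0$, and $X_+=X$ because $\Psi'$ and $\Psi''$ are linearly independent. For $\pi\in\Pi(\mu)$ let $\delta=(\int(x-s(y))^2d\pi)^{1/2}$ and $v=|\int\Phi\,d\pi|$. Expanding $\ell$ and using $\int\Psi\,d\mu=0$, we find
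\begin{align*}
\frac16+\iint c\,d\pi d\pi&=\frac{\delta^2}2+27v^2-6\Big(\int y\,d\pi\Big)^2+4\int xy\,d\pi\int y\,d\pi\\
&\qquad-\frac1{100}\Big|\int y\Psi(x)\,d\pi\Big|^2\\
&\geq\frac{\delta^2}2+21v^2-4v(v+\delta)-\frac{(v+3\delta)^2}{100}\geq0 .
\end{align*}
Here we used that $\Psi$ is $3$-Lipschitz on $[-1,1]$. Equality holds throughout if $\delta=v=0$. Since $\Phi$ is odd, the plan which sends each $x$ to $\pm\sqrt{(1+x)/2}$ with equal probabilities is a solution. It is not induced by a map.
\end{Ex}

\newpage

\begin{appendices}

\section{Subanalytic sets}\label{sec: suban}
The globally subanalytic sets form the smallest family of subsets of Euclidean spaces which contains the semialgebraic sets and the graphs over closed cubes of functions analytic near those cubes, and which is stable under finite unions, complements, products and coordinate projections. For bounded sets this agrees with the usual notion of subanalytic set. A map is subanalytic if its graph is. The following facts can be found in \cite{BM,vdD,vdDM}, and the measure bound in (S5) in \cite{YC}.

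\begin{enumerate}
\item[(S1)] If a function is analytic near a compact subanalytic set, its restriction to that set is subanalytic. Compact analytic submanifolds are subanalytic. A set defined from subanalytic sets and maps by finitely many logical operations and quantifiers over real variables is subanalytic.

\item[(S2)] If $F:A\to\R^k$ is subanalytic, then $A$ is a finite disjoint union of connected analytic submanifolds, each of them subanalytic, on each of which $F$ is analytic. In particular $A$ and $F$ are Borel. The largest dimension of these pieces is $\dim A$. A set of dimension zero is finite.

\item[(S3)] If $A\subset\R^n\times\R^k$ is subanalytic, then $A$ contains the graph of a subanalytic map defined on the projection of $A$ to $\R^n$.

\item[(S4)] Let $F:A\to\R^k$ be subanalytic. The set $A_j$ of points whose fiber has dimension $j$ is subanalytic, and $\dim F^{-1}(A_j)=\dim A_j+j$ if $A_j\neq\emptyset$. The cardinalities of the finite fibers of $F$ are bounded.

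\item[(S5)] The closure of a subanalytic set is subanalytic of the same dimension. A bounded subanalytic set of dimension at most $j$ has finite $\Haus^j$-measure.

\item[(S6)] (Puiseux expansion.) If $F:(0,\epsilon)\to\R^k$ is bounded and subanalytic, there is an integer $j\geq1$ such that $F(t^j)$ agrees for small $t>0$ with a map which is analytic near $0$.
\end{enumerate}

\section{Proof of Proposition \ref{prop: tear}}\label{sec: proof tear}
We use the standard inequality
\begin{equation}\label{eqn: entropy}
P[F]\log\frac1{P'[F]}\leq\KL(P|P')+\log2
\end{equation}
for probability measures $P,P'$ and measurable sets $F$. It follows from Jensen's inequality on $F$ and on its complement.

\begin{proof}
Let $\eta_1$ be a probability measure whose density is smooth, positive in the interior of $A_1=B_1(0)$, and zero outside. For an integer $k\geq3$, let $\eta_2$ and $A_2$ be the translates of $\eta_1$ and $A_1$ by a vector of length $k$. Let $\eta_0$ be the dilation of $\eta_1$ to the ball $B=B_{2k}(0)$. We put
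\begin{equation*}
\mu=\frac{1-\epsilon}2(\eta_1+\eta_2)+\epsilon\,\eta_0 .
\end{equation*}
For fixed $k$, Lemma \ref{lem: bandwidth} (1) and the implicit function theorem show that $a(x)$ is continuous in $(x,\epsilon)\in B\times[0,\frac12]$. So we can choose $\epsilon=\epsilon_k>0$ with $\epsilon\sup_Ba\leq1/k$. In particular $\epsilon\leq1/k$.

Let $\pi=\pi_k$ be any solution of Problem \ref{prbm: tsne} for this $\mu$, and let $\lambda=\lambda_\pi$. We show that the conclusion holds for large $k$. Constants $C$ do not depend on $k$ or $\pi$.

\emph{Step 1: the affinity.} Uniformly for $x\in A_i$ and $b$ in compact subsets of $(0,\infty)$, the functions $N$ and $\partial_bN$ differ by $o(1)$ from one half of the corresponding functions of $\eta_i$. By \eqref{eqn: h}, $h=h_{\eta_i}+\log2+o(1)$. Since $2\kappa<1$, Lemma \ref{lem: bandwidth} applies to $\eta_i$ with the parameter $2\kappa$. By the monotonicity of $h$ in $b$, for large $k$ we get $C^{-1}\leq\beta\leq C$ and $1\leq a\leq C$ on $A_1\cup A_2$. Hence
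\begin{equation}\label{eqn: p bounds}
p\geq C^{-1}\textrm{ on }A_i\times A_i,\qquad\sup_{A_1\times A_2}p\to0 .
\end{equation}
For $x\in B$, let $\pi^x$ be the measure $p(x,\xbar)\,d\pi(\zbar)$. Its total mass $|\pi^x|$ is at least $\frac12$. We apply \eqref{eqn: entropy} and \eqref{eqn: perplexity} to the first term of \eqref{eqn: p}, and we bound the second term by $a(\xbar)$. This gives
\begin{equation}\label{eqn: ui}
\pi^x[F]\leq\frac{\log(2/\kappa)}{\log(1/\delta)}+C\delta+\frac1k\qquad\textrm{whenever }\pi[F]\leq\delta<1 .
\end{equation}

\emph{Step 2: each cluster has an image of bounded size.} Comparison with a constant map and the convexity of $t\log t$ give
\begin{equation}\label{eqn: I bound}
\I(\pi)\leq\iint p\log p\,d\mu d\mu\leq\log(1/\kappa).
\end{equation}
Let $\nu_i$ be the conditional law of $y$ given $x\in A_i$; note that $\mu[A_i]\geq\frac14$. Let $r$ be a median of $|y-\ybar|$ under $\nu_i\otimes\nu_i$. By \eqref{eqn: p bounds}, the set $\{x,\xbar\in A_i,\ |y-\ybar|\geq r\}$ has measure at least $C^{-1}$ for $p\,\pi\otimes\pi$. Its measure for $q_\pi\,\pi\otimes\pi$ is at most $\lambda/(1+r^2)$. So \eqref{eqn: entropy} and \eqref{eqn: I bound} give $\lambda\geq(1+r^2)/C$.

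For the opposite bound we use a covering argument as in \cite{GA}. Some disk of radius $r$ has $\nu_i$-measure at least $\frac12$. For $0<t\leq r$, we divide it into at most $Cr^2/t^2$ sets of diameter at most $t$. The Cauchy--Schwarz inequality gives $\nu_i\otimes\nu_i[\{|y-\ybar|\leq t\}]\geq t^2/(Cr^2)$. If $r\geq2$, it follows that
\begin{equation*}
\frac1\lambda\geq\frac1{16}\iint\frac{d\nu_id\nu_i}{1+|y-\ybar|^2}\geq\frac1{Cr^2}\int_0^r\frac{2t^3\,dt}{(1+t^2)^2}\geq\frac{\log r}{Cr^2}.
\end{equation*}
The two bounds imply $r\leq C$, and then $\lambda\leq32(1+r^2)\leq C$. Now \eqref{eqn: I} and \eqref{eqn: I bound} give $\iint p\,\ell_0\,d\pi d\pi\leq\log\lambda\leq C$. By \eqref{eqn: p bounds}, there are points $y_1,y_2\in\R^2$ with
\begin{equation}\label{eqn: centers}
\int\ell_0(y_i,y)\,d\nu_i(y)\leq C,\qquad i=1,2 .
\end{equation}

\emph{Step 3: $|y_1-y_2|\to\infty$ as $k\to\infty$.} Suppose that $|y_1-y_2|$ is bounded along a subsequence. We modify $\pi$ by adding a vector $v$ to $y$ whenever $x\in A_2$. This affects only the pairs in which exactly one of $x,\xbar$ lies in $A_2$. By \eqref{eqn: centers}, these pairs contribute at least a constant $\delta_0>0$ to $\iint e^{-\ell_0}d\pi d\pi$. If $|v|$ is large, independently of $k$, they contribute at most $\delta_0/2$ after the modification, for all large $k$. So the last term of \eqref{eqn: I} decreases by at least $\delta_0/2$. By \eqref{eqn: triangle}, the second term increases by at most
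\begin{equation*}
2\big(\log2+\ell_0(0,v)\big)\Big(\sup_{A_1\times A_2}p+\epsilon\sup_Ba\Big),
\end{equation*}
which tends to zero. This contradicts the minimality of $\pi$.

\emph{Step 4: no output lies on the bisector of $y_1$ and $y_2$.} By \eqref{eqn: ui} and \eqref{eqn: centers}, there is a constant $R$ such that for large $k$, $\nu_i[B_R(y_i)]\geq\frac12$ and the set $F=\{\ybar\notin B_R(y_1)\cup B_R(y_2)\}$ satisfies $\pi^x[F]\leq\frac1{10}|\pi^x|$ for all $x\in B$. Let $y$ be equidistant from $y_1$ and $y_2$, and put
\begin{equation*}
s=\ell_0(y,y_1)=\ell_0(y,y_2),\qquad\varphi(\ybar)=\ell_0(y,\ybar)-\tfrac12\big(\ell_0(y_1,\ybar)+\ell_0(y_2,\ybar)\big).
\end{equation*}
Then $s\geq\ell_0(y_1,y_2)-\log4$, which tends to infinity by Step 3. By \eqref{eqn: triangle}, $\varphi\geq-s-\log2$ everywhere and $\varphi\geq\frac s2-C$ outside $F$. For the cost \eqref{eqn: tsne cost}, all $x\in B$ and large $k$, we therefore have
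\begin{align*}
c_\pi(x,y)-\frac{c_\pi(x,y_1)+c_\pi(x,y_2)}2&\geq\int\varphi\,d\pi^x-\lambda\\
&\geq|\pi^x|\Big(\frac{9s}{20}-\frac s{10}-C\Big)-C>0 .
\end{align*}
We apply Lemmas \ref{lem: reduction} and \ref{lem: optimality} with $X=B$ and a large ball $Y$ containing $y_1$ and $y_2$. They show that $\spt{\pi}\subset\Gamma$ and that $(x,y)\notin\Gamma$. Since $\spt{\pi}$ is compact, the support of the second marginal of $\pi$ is its projection, and so it misses the bisector. It meets both $B_R(y_1)$ and $B_R(y_2)$, which lie on opposite sides of the bisector. Hence it is disconnected.
\end{proof}

\end{appendices}
\end{document}
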